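# On Simulating Optional Dependencies by Discontinuous Ones: an Inverse Ackermann Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Béchet, Dikovsky, Foret and Moreau proved that k-valued *Categorial Dependency Grammars* (CDG) without optional and iterative types are learnable from strings. They gave two chains of languages, $\{ca^j \mid j\le n\}$ and $c(b^*a^*)^n$, showing that either kind of type destroys learnability. We determine how far these chains remain inside the learnable classes. For each chain, the least lexicon size that suffices for every member up to the $n$-th is $(1+o(1))\alpha(n)$, where $\alpha$ is the inverse Ackermann function. Without distant dependencies, the first chain needs $\Theta(\log\log n)$ entries. Consequently, a learner of the k-valued class can be forced to make an Ackermannian number of wrong conjectures on a text for $ca^*$ sorted by length. With three different optional categories, eliminating $n$ optional arguments can cost $\Omega(n/\log^2 n)$ entries. Finally, the learnability theorem fails, even for rigid grammars, in the later CDG calculus with potentials.

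## 1 Introduction

A dependency grammar has to say that some subordinates of a word may be absent. It can mark them as optional in a single type, or give the word several types. For learning in the sense of Gold (1967), the choice matters. Béchet et al. (2004) showed that rigid CDGs with optional or iterative types have limit points and are not learnable from strings. They also showed that k-valued CDGs without such types have finite elasticity and are learnable, for every $k$.

One may therefore try to extend the positive result by rewriting optional arguments at the price of a larger $k$. The two theorems together imply that this price tends to infinity along the chains leading to the limit points. They do not give its rate of growth.

The closest earlier work is Gruska (1975), on the descriptive economy of erasing rules in context-free grammars. Elasticity arguments of the kind due to Shinohara (1991) and Kanazawa (1998) were refined to ordinal mind change bounds by Jain and Sharma (1997) and Ambainis et al. (1999). Later work on CDGs studies the learning of iterated dependencies from structures (Béchet et al. (2010), Béchet and Foret (2024)). We know of no earlier estimate of the price above.

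In this paper we find its worst-case value on both chains, including the leading constant. It is the inverse Ackermann function (Theorems 6 and 12). The upper bound uses two discontinuous dependencies as counters. The lower bound is a quantitative form of finite elasticity, which the upper bound shows to be asymptotically optimal. We then show what changes without distant dependencies, with several optional categories, and with potentials.

## 2 Categorial Dependency Grammars

### 2.1 Types and rules

Except in Section 8, we use the calculus of Béchet et al. (2004). Elementary categories are also called *names*. A *category* has the form
$$[L_p\backslash\cdots\backslash L_1\backslash H/R_1/\cdots/R_q],$$
the two constructors being associative. With $C$ ranging over names:

- the *head* $H$ is $C$, a *loose* valency $\swarrow C$ or $\searrow C$, or an *anchored* valency $\#(\swarrow C)$ or $\#(\searrow C)$;
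- an *argument* $L_i$ or $R_i$ is $C$, $C^?$ (optional), $C^*$ (iterative), $C^+$ (repetitive), an anchored valency, or a positive valency ($\nwarrow C$ on the left, $\nearrow C$ on the right).

**Definition 1** *The relation $\vdash$ is given by the following rules and their mirror images, applied in any context. Here $C$ is a name and $v$ is a loose valency.*

- **L.** $C\,[C\backslash\beta]\vdash\beta$.
- **I.** $C\,[C^*\backslash\beta]\vdash[C^*\backslash\beta]$.
- **R.** $C\,[C^+\backslash\beta]\vdash[C^*\backslash\beta]$.
- **O.** $C\,[C^?\backslash\beta]\vdash\beta$.
- **Ω.** $[C^*\backslash\beta]\vdash\beta$ and $[C^?\backslash\beta]\vdash\beta$.
- **A.** $\#(v)\,[\#(v)\backslash\beta]\vdash v\,\beta$.
- **D.** $(\swarrow C)\,\Gamma\,[(\nwarrow C)\backslash\beta]\vdash\Gamma\,\beta$, provided that none of $\swarrow C$, $\#(\swarrow C)$, $\nwarrow C$ occurs in a category of $\Gamma$.

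A CDG $G$ over a finite vocabulary $W$ is a finite set of *entries* $w\mapsto\beta$ with $w\in W$. A sentence belongs to $L(G)$ if some choice of entries for its words gives a string $\Gamma\vdash^* S$. The grammar is *k-valued* if each word has at most $k$ entries, and *rigid* if it is 1-valued.

We identify the entry $w\mapsto[Y_p\backslash\cdots\backslash Y_1\backslash X/Z_q/\cdots/Z_1]$, whose components are names, with the context-free rule $X\to Y_1\cdots Y_p\,w\,Z_1\cdots Z_q$. Proofs using only **L** then correspond to derivation trees.

### 2.2 Strict grammars and their size

**Definition 2** *A CDG is* strict *if its entries contain no optional or iterative argument; repetitive arguments are allowed. It is* local *if they contain no valency. For a language $L$:*

- *$e(L)$ is the least number of entries of a strict CDG generating $L$;*
- *$e_{\rm loc}(L)$ is the same number for local strict CDGs;*
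- *$k(L)$ is the least $k$ such that a k-valued strict CDG generates $L$.*

Clearly $e(L)/|W|\le k(L)\le e(L)$. As in the learnability theorem, the length of categories is not restricted.

The next lemma restates the count of dependencies in Lemma 21 of Béchet et al. (2004).

**Lemma 3** *In a proof of a sentence of length $\ell$ in a strict CDG, the $\ell$ lexical categories have at most $2(\ell-1)$ arguments in total. Every name occurring in them occurs in one of their heads.*

**Proof:** Rule **O** is never used. Rules **L**, **I**, **R**, **D** shorten the string by one and the others preserve its length, so these four are used $\ell-1$ times in total. Each **A** step creates a loose valency that only a **D** step can delete, so there are at most $\ell-1$ **A** steps.

Rule **Ω** can remove a lexical argument only after **R** has acted on it. Thus every argument is acted on by an **L**, **R**, **A** or **D** step. Such a step acts on one argument and matches it with a head of the same name. ■

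Fix, for each $m\ge1$, a set of $m$ names containing $S$. Given a strict grammar with at most $m$ entries, delete the entries used in no proof. By Lemma 3 the remaining names can be renamed into the fixed set. We call a strict grammar with at most $m$ entries over these names *$m$-normal*.

There are $5m$ possible heads, $5m$ left arguments and $5m$ right arguments in such grammars. An entry with $j$ arguments is written with $j+2$ symbols, starting with its word. Concatenating entries and padding with a blank, we see that the number of $m$-normal grammars with at most $p$ arguments in total is at most
$$\sigma^{p+2m},\qquad\text{where }\sigma=15m+|W|+1. \tag{1}$$

## 3 Elasticity, limit points and Ackermann's function

A *text* for $L$ is an infinite enumeration of $L$, with repetitions allowed. A learner *learns* a class if, on each text for each language of the class, its conjectures converge to a grammar for that language. A class has a *limit point* if it contains an infinite strictly increasing chain of languages and its union. Such a class is not learnable (see Kanazawa (1998)).

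**Definition 4** *An* elastic sequence *of length $N$ consists of sentences $s_0,\dots,s_{N-1}$ and grammars $G_0,\dots,G_{N-1}$ such that, for each $i$, $s_0,\dots,s_{i-1}\in L(G_i)$ and $s_i\notin L(G_i)$.*

Finite elasticity is the absence of infinite sequences of this kind. The chains of Béchet et al. (2004) are
$$L_n=\{ca^j\mid 0\le j\le n\},\qquad L'_n=c(b^*a^*)^n .$$
They are generated by rigid grammars with $n$ optional and $2n$ iterative arguments respectively. For $n\ge1$, $L'_n$ consists of the sentences $cw$ in which $w\in\{a,b\}^*$ has at most $n-1$ occurrences of $ab$.

**Definition 5** *Let $f_0(z)=z+2$ and $f_{i+1}(z)=f_i^{\,z}(2)$, where the exponent denotes iteration. The* inverse Ackermann function *is $\alpha(n)=\min\{r\ge1\mid f_r(r)\ge n\}$.*

Thus $f_1(z)=2z+2$, $f_2(z)=2^{z+2}-2$, and $f_3$ grows as a tower of exponentials. We have
$$f_i(0)=2,\qquad f_{i+1}(z+1)=f_i(f_{i+1}(z)). \tag{2}$$
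By induction, each $f_i$ is strictly increasing and $f_{i+1}(z)\ge f_i(z)\ge z+2$. Logarithms are binary unless a base is shown, and $[u,v]$ denotes an interval of integers.

## 4 The two chains have strict grammars with about α(n) entries

**Theorem 6** *For all $n$,*
$$e(L_n),\ e(L'_n)\ \le\ \alpha(n)+\log\alpha(n)+O(1),\qquad k(L_n)\le\tfrac12\bigl(\alpha(n)+\log\alpha(n)\bigr)+O(1).$$
*The grammars use at most two distant dependency names and no repetitive argument.*

**Corollary 7** *There is a constant $\gamma$ with the following property. Let $k$ be sufficiently large, $r=2k-\lceil\log k\rceil-\gamma$ and $N=f_r(r)$. For every learner of the k-valued strict CDGs over $\{a,c\}$, computable or not, there is a text for $ca^*$, sorted by length, on which it conjectures each of $L_0,\dots,L_N$.*

**Proof:** By Theorem 6, all these languages are in the class if $\gamma$ is large enough. For $j=0,\dots,N$ in turn, repeat $ca^j$ until the learner conjectures $L_j$. This must happen, since repeating it forever would give a text for $L_j$. Then list the remaining sentences of $ca^*$. ■

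The language $ca^*$ itself needs only the three entries $c\mapsto S$, $c\mapsto[S/A^+]$ and $a\mapsto A$. The rest of this section proves Theorem 6.

### 4.1 Counters as distant dependencies

The connection between valencies and counters is known (Dekhtyar et al. (2015)). We need a version for the present calculus that preserves lengths and, up to an additive constant, the number of rules.

A *counter grammar* is a context-free grammar with start symbol $Q$ and terminals $a,x^+,x^-,y^+,y^-$. It has four special rules
$$P_\xi\to\xi^+a,\qquad M_\xi\to\xi^-\qquad(\xi\in\{x,y\}).$$
Its other rules, called *ordinary*, have the form $X\to aY_1\cdots Y_p$, where $X$ is none of the $P_\xi,M_\xi$.

A terminal word is read from left to right: $\xi^+$ increments counter $\xi$, $\xi^-$ decrements it, and $a$ does nothing. The word *runs* from given values of $(x,y)$ if no counter becomes negative. It is *balanced* if it runs from $(0,0)$ and ends at $(0,0)$. The *spectrum* of the grammar is the set of lengths of balanced words derived from $Q$.

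**Lemma 8** *If a counter grammar with $m$ ordinary rules has spectrum $[1,n]$, then $e(L_n)\le m+8$ and $e(L'_{n+1})\le m+O(1)$.*

**Proof:** Take the ordinary rules as entries of $a$, and add
$$c\mapsto S,\ [S/Q],\qquad a\mapsto\#(\swarrow\xi),\ \ [\#(\swarrow\xi)\backslash P_\xi],\ \ [(\nwarrow\xi)\backslash M_\xi]\qquad(\xi\in\{x,y\}).$$
An occurrence of $a$ with category $\#(\swarrow\xi)$ represents $\xi^+$. One with category $[(\nwarrow\xi)\backslash M_\xi]$ represents $\xi^-$.

Let $u$ be a balanced word derived from $Q$, and assign categories according to its derivation. Apply **A** to each factor $\xi^+a$, obtaining $(\swarrow\xi)P_\xi$. No anchored valency remains. For each $\xi$, the occurrences of $\swarrow\xi$ and $\nwarrow\xi$ are well bracketed, so **D** cancels them, innermost pairs first. The remaining string reduces to $Q$ by **L**. Hence $ca^{|u|}$ is generated.

Conversely, take a proof of a sentence. Throughout it, erase the loose valencies and the arguments $\nwarrow\xi$, and regard $\#(\swarrow\xi)$ as a name. Each **A** step becomes an **L** step and each **D** step becomes trivial. We obtain a derivation tree, which shows that the sentence is either $c$, or $c$ followed by a representation of a word $u$ derived from $Q$. In the original proof, the **D** steps pair the occurrences of $\xi^-$ bijectively with earlier occurrences of $\xi^+$. So $u$ is balanced, and the grammar generates exactly $L_n$.

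For the second chain, replace each category $\beta$ of $a$ by $[\beta/T]$. Then add, with $T,A,B$ new names,
$$T\to aT\mid b\mid bB,\qquad B\to b\mid bB,\qquad A\to a\mid aA .$$
Give $c$ the eight categories obtained from $[S/A/Q/B]$ by deleting any set of arguments. Since $T$ derives $a^*b^+$, every terminal of $u$ is now represented by a block in $a^+b^+$. Both arguments above still apply, the $T$ phrases being absorbed first when a proof is constructed. The language is $\bigcup_{0\le j\le n}cb^*(a^+b^+)^ja^*=L'_{n+1}$. ■

### 4.2 One rule for a long interval

We use seven fixed ordinary rules:
$$X\to aP_xP_x\mid aM_x\,X\,M_y\,X\,P_y,\qquad Z\to a\mid aM_xZ,\qquad U\to a,\qquad V\to a\mid aU .$$
The rules for $X$ adapt the weak computation of fast-growing functions by grammar-controlled vector addition systems (Leroux et al. (2015, 2019)). Here they are arranged so that the value computed determines the length of the computation exactly. Call the second rule for $X$ *recursive*.

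**Lemma 9** *A word derived from $X$ that runs from $(z,i)$ ends at some $(z',i)$ with $z'\le f_i(z)$, and the value $z'=f_i(z)$ is attained. If the derivation uses the recursive rule $t$ times, then $z'=z+t+2$ and the word has length $10t+5$.*

**Proof:** We use induction on the derivation. Both rules preserve $y$. The first gives $z+2\le f_i(z)$. The recursive rule requires $z,i\ge1$ and gives at most $f_{i-1}(f_i(z-1))$, which is $f_i(z)$ by (2). Equality is obtained by induction on $(i,z)$: use the first rule if $i=0$ or $z=0$, and the recursive rule otherwise.

With $t$ uses of the recursive rule, there are $t+1$ uses of the first rule. The change in $x$ is thus $2(t+1)-t$. Each use of either rule contributes five terminals outside its $X$ children. ■

A *program* is a tuple $\pi=(p_r,\dots,p_1)$ of natural numbers. Put
$$|\pi|=p_r+\dots+p_1,\qquad \mathrm{val}(\pi)=f_1^{p_1}\bigl(f_2^{p_2}(\cdots f_r^{p_r}(0)\cdots)\bigr).$$
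The *rule of $\pi$* is
$$Q\to a\,V^{30}\,P_y^{\,r}\;X^{p_r}M_y\;X^{p_{r-1}}M_y\cdots X^{p_1}M_y\;Z .$$

**Lemma 10** *The lengths of the balanced words derived through the rule of $\pi$ form exactly the interval $[\mathrm{lo}(\pi),\mathrm{hi}(\pi)]$, where*
$$\mathrm{lo}(\pi)=3r+32+9|\pi|,\qquad \mathrm{hi}(\pi)=3r+62+12\,\mathrm{val}(\pi)-15|\pi| .$$

**Proof:** Each $X$ of the block $X^{p_i}$ starts with $y=i$, and $y=0$ when $Z$ is reached. Let $t$ be the total number of uses of the recursive rule. By Lemma 9, $Z$ is reached with $x=t+2|\pi|\le\mathrm{val}(\pi)$, and equality is possible. In a balanced word, $Z$ empties this counter and yields $2(t+2|\pi|)+1$ terminals. If $V^{30}$ yields $\ell\in[30,60]$ terminals, the total length is
$$1+\ell+3r+(10t+5|\pi|)+2(t+2|\pi|)+1=\ell+3r+2+9|\pi|+12t .$$

It remains to show that every $t\in[0,\mathrm{val}(\pi)-2|\pi|]$ occurs. Take the derivation of a balanced word with $t>0$, and its last recursive node in preorder. Both $X$ children of this node use the first rule. Replace its subtree by one use of the first rule. From this position up to $Z$ there is now no $x^-$, and the values of $y$ outside the subtree are unchanged. After shortening the derivation of $Z$ by one step, we have a balanced word with $t-1$ recursive uses.

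The free choice of $\ell$ fills the gaps between consecutive values of $t$. ■

### 4.3 Proof of Theorem 6

A rule contributes only sentences at least as long as itself. We therefore approach $n$ by $\alpha(n)$ programs, each short enough for its interval to begin inside that of the previous one.

We may assume that $n$ is large. Put $r=\alpha(n)$ and $N=\lfloor(n-3r-62)/12\rfloor$, so that $N\ge n/13\ge2$. Let $z_{r+1}=0$. For $i=r,\dots,1$, let $p_i$ be the largest integer with $f_i^{p_i}(z_{i+1})\le N$, and let $z_i=f_i^{p_i}(z_{i+1})$. Then
$$2\le z_i\le N<f_i(z_i)\qquad(1\le i\le r).$$
Since $f_r^{r+1}(0)\ge f_r(r)>N$, we have $p_r\le r$. For $i<r$ we have
$$f_i^{z_{i+1}}(z_{i+1})\ge f_i^{z_{i+1}}(2)=f_{i+1}(z_{i+1})>N,$$
so $p_i<z_{i+1}$.

Take the rules of the $r$ programs $\pi_i=(p_r,\dots,p_i,0,\dots,0)$. As $\mathrm{val}(\pi_i)=z_i\le N$, their intervals lie in $[1,n]$.

*Consecutive intervals meet.* Let $i<r$, $s=|\pi_{i+1}|$ and $z=z_{i+1}$. For $j\ge1$ we have $f_j(u)+2\ge2(u+2)$. Hence $z\ge2^{s+1}-2$, which implies $8s\le z+10$. Therefore
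$$\mathrm{lo}(\pi_i)-\mathrm{hi}(\pi_{i+1})=24s+9p_i-12z-30\le(3z+30)+9z-12z-30=0 .$$
Also $\mathrm{lo}(\pi_{i+1})\le\mathrm{lo}(\pi_i)$. Thus the $r$ rules cover $[\mathrm{lo}(\pi_r),\mathrm{hi}(\pi_1)]$.

*The two ends.* We have $\mathrm{lo}(\pi_r)\le12r+32$. Since $2|\pi_1|\le z_1$ and $2z_1+2>N$, we also have $\mathrm{hi}(\pi_1)\ge4z_1+62\ge2N\ge n/8$. For $u\le v<2u$, the rule
$$Q\to a\,V^{v-u}\,U^{2u-v-1}$$
contributes exactly $[u,v]$. Add such a rule for each interval $[2^j,\min(n,2^{j+1}-1)]$ that meets $[1,12r+32]$ or $[\lceil n/8\rceil,n]$. There are at most $\log r+O(1)$ of them.

The spectrum is now $[1,n]$, with at most $r+\log r+O(1)$ rules. Lemma 8 and the monotonicity of $\alpha$ give the bounds on $e$.

Finally, $Q$ occurs in no right-hand side of the counter grammar. In the CDG for $L_n$, any entry $Q\to aY_1\cdots Y_p$ can thus be replaced by $S\to cUY_1\cdots Y_p$. Moving half of these entries from $a$ to $c$ gives the bound on $k(L_n)$. ■

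## 5 An Ackermannian bound on elasticity

We now bound the length of elastic sequences whose sentences grow at most linearly. The proof ranks sets of partial grammars, in the spirit of Jain and Sharma (1997). It then uses the classical estimate for controlled lexicographic descents (see Figueira et al. (2011)), which we derive with the uniformity that we need.

**Theorem 11** *Fix $W$. Consider an elastic sequence of length $N$ over $W$ in which $|s_i|\le2i+1$ and every $G_i$ is strict with at most $m$ entries. Then $\alpha(N)\le m+O(1)$, with a constant depending only on $|W|$.*

**Proof:** We may assume that $m\ge1$ and that each $G_i$ is $m$-normal.

1. **Partial grammars.** Define families $\mathcal F_0,\dots,\mathcal F_N$ of $m$-normal grammars, starting from $\mathcal F_0=\{\emptyset\}$. To obtain $\mathcal F_{i+1}$, keep each $H\in\mathcal F_i$ that generates $s_i$. Replace every other $H$ by all the $m$-normal grammars $H\cup J$ that generate $s_i$, where $J$ has at most $4i$ arguments in total.

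   By induction, every $m$-normal grammar generating $s_0,\dots,s_{i-1}$ contains a member of $\mathcal F_i$. In the induction step, take for $J$ the entries used in a proof of $s_i$, and apply Lemma 3. In particular $G_i$ contains a member of $\mathcal F_i$. This member does not generate $s_i$, so at least one member is replaced at each step.

2. **Descent.** Let $v_i\in\mathbb N^{m+1}$ list the numbers of members of $\mathcal F_i$ with $0,1,\dots,m$ entries. A replaced grammar gives way only to strictly larger ones. Looking at the least size of a replaced grammar, we get $v_0>v_1>\dots>v_N$ lexicographically. A member of $\mathcal F_i$ has at most $4im$ arguments. By (1), all coordinates of $v_i$ are less than $K^{i+1}$, where $K=\sigma^{4m}$.

3. **Length of the descent.** Put $g_0(z)=z+1$ and $g_{r+1}(z)=g_r^{K^{z+1}}(z)$. We claim, for $0\le r\le m+1$, that if $g_r(z)\le N$, then $v_z$ and $v_{g_r(z)}$ differ in one of their first $m+1-r$ coordinates.

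   This is clear for $r=0$. Assume it for $r$, and suppose that $v_z$ and $v_{g_{r+1}(z)}$ agree on their first $m-r$ coordinates. Then so do all the vectors between them. Each of the $K^{z+1}$ iterations of $g_r$ must therefore decrease the next coordinate. This is impossible, since that coordinate starts below $K^{z+1}$.

   For $r=m+1$, the claim gives $N<g_{m+1}(0)$.

4. **Comparison with $f$.** Let $h(z)=2K^{z+1}$. We show that $h(g_r(z))\le f_{r+2}(h(z))$ for all $z$. For $r=0$, we have $h(z+1)\le h(z)^2\le f_2(h(z))$. For the induction step, with $t=K^{z+1}$,
$$h(g_{r+1}(z))\le f_{r+2}^{\,t}(2t)\le f_{r+2}^{\,2t}(2)=f_{r+3}(h(z)).$$
   Hence $N<f_{m+3}(2K)$. As $f_3$ grows as a tower, there is $\gamma\ge3$, depending only on $|W|$, such that $2K\le f_3(m+\gamma)$ for all $m$. By (2),
$$N<f_{m+3}\bigl(f_{m+4}(m+\gamma)\bigr)=f_{m+4}(m+\gamma+1).$$
   Thus $\alpha(N)\le m+\gamma+1$. ■

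**Theorem 12** *Both $\max_{j\le n}e(L_j)$ and $\max_{j\le n}e(L'_j)$ lie between $\alpha(n)-O(1)$ and $\alpha(n)+\log\alpha(n)+O(1)$. Moreover,*
$$\max_{j\le n}k(L_j)=\bigl(\tfrac12+o(1)\bigr)\alpha(n).$$

**Proof:** The upper bounds follow from Theorem 6. For the lower bounds, let $G_0$ be empty, and let $G_i$ be a smallest strict grammar for $L_{i-1}$, respectively $L'_{i-1}$, for $1\le i\le n+1$. Apply Theorem 11 with $s_i=ca^i$, respectively $s_i=c(ba)^i$. Finally, $k(L_j)\ge e(L_j)/2$. ■

These sequences also show that the bound of Theorem 11 is optimal up to an additive $O(\log m)$, already over two words.

The maximum in Theorem 12 cannot be omitted. The program $(3,0,\dots,0)$ with $r$ coordinates has value $f_r(f_r(2))\ge f_r(r)$. Its interval is $[3r+59,n]$ for some $n>f_r(r)$, and $\log r+O(1)$ further rules cover the shorter lengths. So $e(L_n)\le\log\alpha(n)+O(1)$ for infinitely many $n$.

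## 6 Local grammars need Θ(log log n) entries

The following elementary estimate belongs to the setting of Gruska (1975). We include it to show that distant dependencies are responsible for Theorem 6.

**Proposition 13** $e_{\rm loc}(L_n)=\Theta(\log\log n)$.

**Proof of the lower bound:** Take a local strict grammar for $L_n$ with $m$ entries, all used in proofs. As $L_n$ is finite, there is no repetitive argument, and no rule occurs twice on a branch of a derivation tree.

Order the rules by the lengths $\ell_1\le\dots\le\ell_m$ of their right-hand sides. Put $p_0=1$ and $p_i=\ell_1\cdots\ell_i$. Since rules do not repeat on a branch, a tree using only the first $i$ rules has at most $p_i$ leaves. If $p_i\le n$, the sentence $ca^{p_i}$ must therefore use a later rule. Then $i<m$ and $\ell_{i+1}\le p_i+1$, so $p_{i+1}+1\le(p_i+1)^2$. The first $i$ with $p_i>n$ thus satisfies $i\le m$ and $p_i<2^{2^i}$. Hence $n<2^{2^m}$. ■

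**Proof of the upper bound:** With $U\to a$, we define names $X_n$ deriving exactly the words $a^i$ with $d(n)\le i\le n$. For $1\le n\le64$, take $d(n)=1$ and the rules $X_n\to aU^i$ for $0\le i<n$.

For $n>64$, let $j=\lfloor(n-1)^{1/3}\rfloor\ge4$, and write $n-1=js+p$ with $0\le p<j$. Then $j^2\le s\le n/4$. Put $d(n)=d(s)+1$ and
$$X_n\to aX_s\mid aX_s^{\,j}U^p .$$
By induction $d(n)\le\log_4n$, and $n\le(j+1)^3\le4^j$, so $d(n)\le j$. The two rules give the intervals $[d(n),s+1]$ and $[jd(s)+p+1,n]$. They overlap because $jd(s)+p+1\le jd(n)\le s$.

Add $S\to cX_n$, and $S\to cU^i$ for $0\le i<d(n)$. The grammar has $O(d(n))$ entries. Since $s\le2n^{2/3}$, we have $d(n)=O(\log\log n)$. ■

## 7 Several optional categories can need polynomially many entries

Let $w=w_1\cdots w_n$ be a word not containing $c$. Consider the rigid grammar with $u\mapsto A_u$ for each letter $u$, and $c\mapsto[S/A_{w_n}^?/\cdots/A_{w_1}^?]$. It generates
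$$L_w=\{cu\mid u\text{ is a subsequence of }w\}.$$
Let $E_q(n)$ be the maximum of $e(L_w)$ over words of length at most $n$ on $q$ letters. Theorem 12 says that $E_1(n)\sim\alpha(n)$.

**Theorem 14** *We have $E_2(n)\ge n^{1/5-o(1)}$. For each fixed $q\ge3$, $E_q(n)=\Omega(n/\log^2n)$ and $E_q(n)=O(n/\log n)$.*

The lower bounds come from an encoding argument, similar to cell sampling for data structures (Panigrahy et al. (2010)).

**Lemma 15** *Let $m,t,\lambda$ be positive integers, $R=t^2m\lambda$ and $\sigma=15m+5$. Let $\mathcal V$ be a nonempty set of words over $\{a,d\}$ of length at most $\lambda$. If $e(L_w)\le m$ for every $w=v_1b\cdots v_Rb$ with $v_i\in\mathcal V$, then*
$$|\mathcal V|^{\,2^{-1/t}}\le2\,\sigma^{2+4/t}.$$

**Proof:** Fix such a word $w$ and an $m$-normal grammar for $L_w$. Divide $[1,R]$ into $g=tm$ groups of $h=t\lambda$ indices. For each of the $h^g$ sets $J$ containing one index from each group, form the sentence $cu_1b\cdots u_Rb$, where $u_i=v_i$ for $i\in J$ and $u_i$ is empty otherwise. It belongs to $L_w$ and has length at most $1+R+g\lambda$. Choose a proof for each $J$.

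The grammar has at most $2^m$ subsets. So some subset $H$ is exactly the set of entries used for at least $h^g2^{-m}$ of the sets $J$. Let $I$ be the union of these sets. The product of the sizes of its intersections with the groups is at least $h^g2^{-m}$. By the inequality of arithmetic and geometric means,
$$|I|\ge gh\,2^{-m/g}=R\,2^{-1/t}.$$

Consider the sentences $cu_1b\cdots u_Rb$ of $L(H)$ in which no $u_i$ contains $b$. As $L(H)\subseteq L_w$, such a sentence uses every $b$ of $w$, so each $u_i$ is a subsequence of $v_i$. For $i\in I$, the word $v_i$ itself occurs as $u_i$. It is thus the unique longest word occurring in that position, and $H$ determines it.

Hence $w$ is determined by $H$, by $I$, and by the $v_i$ with $i\notin I$. By Lemma 3, $H$ has at most $2(R+g\lambda)$ arguments. Using (1) with $|W|=4$,
$$|\mathcal V|^R\le\sigma^{2R+2g\lambda+2m}\cdot2^R\cdot|\mathcal V|^{R-R2^{-1/t}} .$$
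Since $g\lambda=R/t$ and $m\le R/t$, taking $R$-th roots gives the result. ■

**Proof of Theorem 14:** For three letters, take $t=1$, $\lambda=\lceil12\log\sigma\rceil+3$ and $\mathcal V=\{a,d\}^\lambda$. The inequality of Lemma 15 fails. So for every $m$, some word of length $m\lambda(\lambda+1)=O(m\log^2m)$ has $e(L_w)>m$.

For two letters, fix $\varepsilon>0$ and choose $t$ with $(2+4/t)2^{1/t}\le2+\varepsilon$. With $\mathcal V=\{a,\dots,a^\lambda\}$, the inequality fails for some $\lambda=O(m^{2+\varepsilon})$. So some word over $\{a,b\}$ of length at most $R(\lambda+1)=O(m^{5+2\varepsilon})$ has $e(L_w)>m$.

For the upper bound we tabulate short blocks. Let $n$ be large and $\ell=\lfloor\frac12\log_{2q}n\rfloor$. Take $A_s\to s$ for each letter $s$. For each nonempty word $u$ of length at most $\ell$, and each nonempty subsequence $s_1\cdots s_p$ of $u$, take $D_u\to s_1A_{s_2}\cdots A_{s_p}$. This makes $O((2q)^\ell)=O(\sqrt n)$ rules.

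Cut $w$ into blocks of length $\ell$, the last possibly shorter. Let $s$ be a letter of the suffix starting at block $j$. Suppose that its first occurrence in this suffix lies in block $j'$ and is followed in that block by $u$. Take
$$T_j\to s\mid sD_u\mid sT_{j'+1}\mid sD_uT_{j'+1},$$
omitting the rules with an undefined name. By downward induction, $T_j$ derives exactly the nonempty subsequences of the suffix. Adding $S\to c\mid cT_1$ gives $L_w$ with $O(n/\log n)$ entries. ■

## 8 A limit point for rigid CDGs with potentials

In the later calculus of Dekhtyar et al. (2015), a type $\beta^P$ carries a *potential* $P$, which is an arbitrary string of valencies. Local rules concatenate potentials. Inside a potential, $\nearrow x$ cancels against a later $\searrow x$ when neither valency occurs between them. If these are the only valencies used, a string of types therefore reduces to $S$ exactly when its local parts reduce to $S$ and its concatenated potential is well bracketed.

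Lemma 3 has no analogue for potentials, and the learnability theorem is lost with it.

**Proposition 16** *Rigid CDGs with potentials are not learnable from strings, even with five words, one distant dependency name, and no optional, iterative or repetitive argument.*

**Proof:** For $n\ge0$, take the lexicon
$$c\mapsto[S/D/X]^{(\nearrow x)^n},\quad a\mapsto[X/B/X]^{\searrow x},\quad o\mapsto X,\quad b\mapsto B^{\nearrow x},\quad d\mapsto D^{(\searrow x)^n}.$$
The local parts generate the sentences $ca^job^jd$ for $j\ge0$. The potential of such a sentence is $(\nearrow x)^n(\searrow x)^j(\nearrow x)^j(\searrow x)^n$, which is well bracketed exactly when $j\le n$. These languages form a strictly increasing chain. The same lexicon with empty potentials generates their union. ■

Here $c$ and $d$ are joined by $n-j$ distant dependencies. This agrees with the suggestion of Béchet et al. (2004) that unboundedly many interactions between two words are an obstacle to learning.

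## 9 Conclusion and perspectives

The table collects our bounds on the worst-case number of entries needed to eliminate at most $n$ optional arguments from the grammars for $L_w$.

| Optional categories | Strict grammars allowed | Lower bound | Upper bound |
|---|---|---|---|
| one | local | $\log\log n$ | $O(\log\log n)$ |
| one | all | $\alpha(n)-O(1)$ | $\alpha(n)+\log\alpha(n)+O(1)$ |
| two | all | $n^{1/5-o(1)}$ | $O(n/\log n)$ |
| fixed $q\ge3$ | all | $\Omega(n/\log^2n)$ | $O(n/\log n)$ |

The bounds of the second row also hold for the iterative chain $L'_n$. Thus the finite elasticity of k-valued strict CDGs admits no primitive recursive bound in $k$, even for the fixed sequence of sentences $c,ca,caa,\dots$

Three questions remain open: the second-order term in Theorem 12, the exponent of $E_2$, and the logarithmic factor in $E_q$ for $q\ge3$.
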